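# Minimax sampling strategies for approximate transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study prediction of the total $T$ of a population of $N$ units when a transformation of the survey variable approximately follows a linear model. Welsh and Wiens (2013) maximised a surrogate for the prediction mean squared error over a neighbourhood of misspecified means, variances and correlations. We treat the mean squared error itself. For transformations such as the logarithm, its maximum is of order $N^2$ for every purposive sample, whatever the predictor. We construct a randomised strategy for which the maximum is of order $N$, and evaluate the leading constant as the value of a convex program. When the bound on the mean departure is at most about 1.32 times the bound on the standard deviation of the correlated component, this constant is minimax among all predictors and all designs, including sequential ones. It is minimax without that restriction if the mean departure is bounded in mean square, and it is always within a universal factor of minimax. The gain over the best design-unbiased strategy can be arbitrarily large.

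**Keywords** Godambe–Joshi bound · Minimax · Prediction · Sequential design · Transformation

## 1 Introduction

Let $Y_1,\dots,Y_N$ be the values of a survey variable on a finite population, and let $\mathbf x_1,\dots,\mathbf x_N$ be known auxiliary values. A sampler who can observe $n$ of the $Y_i$ wishes to predict $T=\sum_{i=1}^NY_i$. We call a design together with a predictor a *strategy*, and seek a strategy whose mean squared error remains as small as possible when the model is only approximately right.

A common case shows the difficulty. Suppose that $\log Y_i$ is roughly normal, with a mean nearly linear in $\mathbf x_i$ and a variance that is imperfectly known. There are two standard courses.

1. A model-based sampler fixes the sample, fits the regression on the log scale and transforms back, perhaps by smearing (Duan 1983). The mean of $Y_i$ depends on the variance of $\log Y_i$. An error in the variances of the unobserved units therefore causes a bias of order $N$ which the sample cannot reveal.
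2. A design-based sampler draws a probability sample and uses a design-unbiased estimator. The bias disappears, but the error is subject to the lower bound of Godambe and Joshi (1965). That bound is the same however much is known about the mean of $\log Y_i$.

Welsh and Wiens (2013) formulated a neighbourhood of the working model which covers such departures. Their main result, Theorem 2, maximises over it a surrogate loss built from differences of residuals. Zhai and Wiens (2015) developed the approach for stratification. These results leave open both the maximum of the actual prediction error and the best strategy for that criterion. We address both questions here, by combining the two courses above.

The use of randomisation to protect against model failure is old; see Hansen et al. (1983) for surveys and Waite and Woods (2022) for experiments. Minimax sampling results on the original scale include those of Bickel and Lehmann (1981) and Cheng and Li (1983). Aronow and Lopatto (2026) find the minimax design-unbiased strategy for bounded outcomes, which uses Poisson sampling and a centred difference estimator. Clark (2020) shows that linear model-based prediction can improve on the Godambe–Joshi bound under a correct model. Our lower bound allows nonlinear transformations, all three kinds of departure, biased nonlinear predictors and sequential designs.

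Several ingredients are borrowed. The predictor extends the difference estimator of Cassel et al. (1976). Exploiting the zero mean of regression errors is familiar in work on missing responses (Müller 2009). Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022) balance such gains against local misspecification. We find a least favourable subfamily by convex duality, in the spirit of Donoho (1994), and apply the van Trees argument (Gill and Levit 1995) with priors that include the squared cosine of Bickel (1981). For pilot-based allocation and efficiency bounds under sequential designs, see Hahn et al. (2011) and Armstrong (2022).

The neighbourhood is described in Sect. 2. We evaluate the maximum error in Sect. 3 and minimise it in Sect. 4, where the main result is Theorem 3. Section 5 makes a comparison with design-unbiased strategies. Proofs are collected in the Appendix.

## 2 The working model and its neighbourhood

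Let $\gamma$ be a known transformation and put $\delta_i=\gamma^{-1}(Y_i)$. Let $\mathbf z_i=\mathbf z(\mathbf x_i)\in R^d$ be regressors, forming the rows of a matrix $\mathbf Z$. Under the working model the $\delta_i$ are independent, with means $\mathbf z_i^T\boldsymbol\theta$ and variances $\sigma_\varepsilon^2g_0(\mathbf x_i)$. Following Welsh and Wiens, we enlarge this to

$$\delta_i=\mathbf z_i^T\boldsymbol\theta+f_i+t_i\varepsilon_i+\eta_i. \tag{1}$$

Here $f_i=f(\mathbf x_i)$ and $t_i=\sigma_\varepsilon g^{1/2}(\mathbf x_i)$. The $\mathbf x_i$ are distinct, so the departures can be specified unit by unit.

The $\varepsilon_i$ are independent, and each has a law in a given nonempty class $\mathcal E$ of laws with mean zero and variance one. Taking $\mathcal E=\{F\}$ gives identically distributed errors, while a larger class expresses uncertainty about their shape. The vector $\boldsymbol\eta$ is independent of the $\varepsilon_i$ and has mean zero and covariance matrix $\mathbf H$.

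The neighbourhood $\mathcal P_N(\boldsymbol\theta)$ consists of all models (1) for which

$$\mathbf Z^T\mathbf f=\mathbf 0,\qquad \|\mathbf f\|^2\le\tau_f^2, \tag{2a}$$

$$0\le t_i\le\bar t_i,\qquad \bar t_i^{\,2}=\sigma_\varepsilon^2(1+\tau_g^2)g_0(\mathbf x_i), \tag{2b}$$

$$\mathbf H\le\tau_h^2\mathbf I, \tag{2c}$$

$$\mathrm E\exp(4\alpha|\eta_i|)\le B\quad\text{for all } i. \tag{2d}$$

Matrices are ordered by positive semidefiniteness, and the constants do not vary with $N$.

The first three bounds are those of Welsh and Wiens, with the spectral norm, which gives the largest of their covariance classes. Their display (12c) has $\tau_h^2/N$ in place of $\tau_h^2$, but the formula in their Theorem 2 is the maximum under (2c). Our upper bounds apply equally to the smaller class. Some tail condition such as (2d) is needed, since otherwise $\mathrm EY_i$ can be infinite when $\gamma=\exp$.

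We also consider a larger neighbourhood $\bar{\mathcal P}_N(\boldsymbol\theta)$, in which $\mathbf f$ is bounded in mean square. Its members are mixtures of models (1) with a common $\boldsymbol\theta$. Each component satisfies $\mathbf Z^T\mathbf f=\mathbf 0$, $\max_i|f_i|\le\tau_f$ and (2b)–(2d), and the mixture satisfies $\mathrm E\|\mathbf f\|^2\le\tau_f^2$.

A strategy of size $n$ selects a sample $s$ of $n$ distinct units, one at a time. Each choice may depend on the auxiliary values, on independent randomisation and on the responses already seen. The predictor $\hat T$ is any measurable function of the information gathered. We measure its performance by

$$\mathcal R_N(\boldsymbol\theta)=\sup_{\mathcal P_N(\boldsymbol\theta)}N^{-1}\mathrm E(\hat T-T)^2, \tag{3}$$

where the expectation is over both model and design. The corresponding supremum over $\bar{\mathcal P}_N(\boldsymbol\theta)$ is $\bar{\mathcal R}_N(\boldsymbol\theta)\ge\mathcal R_N(\boldsymbol\theta)$.

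## 3 The maximum prediction error

The following conditions are assumed throughout.

(C1) $n/N\to\lambda\in(0,1)$.

(C2) The $\|\mathbf z_i\|$ and $\bar t_i$ are bounded. The $\bar t_i$ and the eigenvalues of $N^{-1}\mathbf Z^T\mathbf Z$ are bounded away from zero. The parameter set $\Theta\subset R^d$ is compact and convex, with nonempty interior.

(C3) The function $\gamma$ is strictly monotone and continuously differentiable on $R$, and $e^{-\alpha|x|}\gamma'(x)$ is bounded, where $\alpha>0$.

(C4) $\sup_{F\in\mathcal E}\int e^{A|x|}dF(x)<\infty$ for every $A$. Also $\tau_h>0$ and $B\ge e^{4\alpha\tau_h}$.

Condition (C3) covers the identity, the logarithm, and the square root in the form $\gamma(x)=x|x|$. We begin with the limitation of purposive sampling.

**Theorem 1** *Fix $\boldsymbol\theta\in\Theta$ and $F\in\mathcal E$. Let $\Delta_i$ be the difference between the largest and smallest values of $\int\gamma(\mathbf z_i^T\boldsymbol\theta+tx)\,dF(x)$ over $0\le t\le\bar t_i$. For every fixed sample $s$ of size $n$ and every predictor,*

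$$\mathcal R_N(\boldsymbol\theta)\ge\frac1{4N}\Big(\sum_{i\notin s}\Delta_i\Big)^2. \tag{4}$$

*This holds even if the supremum is restricted to $\mathbf f=\boldsymbol\eta=\mathbf 0$. If $\gamma$ is strictly convex or strictly concave, the right side is at least a positive constant times $N$.*

*Remark* Theorem 1 of Welsh and Wiens presents their loss as an $O(1)$ upper bound for a fixed multiple of $N^{-1}\mathrm E(\hat T-T)^2$. By (4), no such bound exists for lognormal responses. The calculation in their Appendix concerns $N^{-2}\mathrm E(\hat T-T)^2$.

We therefore turn to Poisson sampling, in which the inclusion indicators $I_i$ are independent with means $p_i>0$. For constants $c_i$ and a vector $\mathbf b$ with $\mathbf Z^T\mathbf b=\mathbf 0$, define

$$\hat T=\sum_{i=1}^Nc_i+\sum_{i\in s}\frac{Y_i-c_i-b_i\delta_i}{p_i}. \tag{5}$$

Its error is

$$\hat T-T=\sum_{i=1}^N\Big(\frac{I_i}{p_i}-1\Big)(Y_i-c_i-b_i\delta_i)-\mathbf b^T\boldsymbol\delta. \tag{6}$$

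Randomisation controls the first term, and the model controls the second.

To express the maximum error, call $\omega=(t,F,\nu)$ a *state* of unit $i$ if $0\le t\le\bar t_i$, $F\in\mathcal E$, and $\nu$ is a law with mean zero, variance $v\le\tau_h^2$ and $\int e^{4\alpha|x|}d\nu\le B$. In this state let $u=t\varepsilon+\eta$, with $\varepsilon\sim F$ and $\eta\sim\nu$ independent, and put $y_i=y_i(u)=\gamma(\mathbf z_i^T\boldsymbol\theta+u)$.

Let $K_i\subset R^5$ be the closed convex hull, over all states, of the moment vectors

$$\big(\mathrm E_\omega y_i,\ \mathrm E_\omega y_i^2,\ \mathrm E_\omega (uy_i),\ t^2,\ v\big).$$

This set is compact. Write $t_\mu^2$ and $v_\mu$ for the last two coordinates of $\mu\in K_i$. Since $u$ has mean zero and second moment $t^2+v$, each $\mu$ determines a covariance matrix for $(y_i,u)$, to which $\mathrm{VAR}_\mu$ and $\mathrm{COV}_\mu$ refer. Define

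$$\psi_i(p,b)=\max_{\mu\in K_i}\big\{(p^{-1}-1)\mathrm{VAR}_\mu(y_i-bu)+b^2t_\mu^2\big\}, \tag{7}$$

$$\mathcal L_N(\mathbf p,\mathbf b;\boldsymbol\theta,\kappa)=N^{-1}\sum_{i=1}^N\big\{\psi_i(p_i,b_i)+\kappa b_i^2\big\}. \tag{8}$$

**Lemma 1** *For $\kappa\ge\tau_h^2$, the function $\mathcal L_N$ is jointly convex in $(\mathbf p,\mathbf b)$. Moreover*

$$\psi_i(p,b)=\min_c\sup_\omega\Big[(p^{-1}-1)\mathrm E_\omega\{y_i-c-b(\mathbf z_i^T\boldsymbol\theta+u)\}^2+b^2t^2\Big], \tag{9}$$

*and there is a minimiser with $|c|\le C(1+|b|)$, where $C$ is a constant.*

**Theorem 2** *Let $\boldsymbol\theta\in\Theta$. Suppose that the $p_i$ are bounded away from zero, the $b_i$ are bounded and $\mathbf Z^T\mathbf b=\mathbf 0$. Take the $c_i$ from Lemma 1. Under Poisson sampling, the predictor (5) has*

$$\mathcal R_N(\boldsymbol\theta)=\mathcal L_N(\mathbf p,\mathbf b;\boldsymbol\theta,\bar\kappa)+O(N^{-1/4}),\qquad\bar\kappa=\tau_f^2+\tau_h^2.$$

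*The same formula holds for $\bar{\mathcal R}_N(\boldsymbol\theta)$.*

The maximisation thus separates over the units, even though their responses may be dependent. When $\gamma$ is the identity,

$$\psi_i(p,b)=(p^{-1}-1)(1-b)^2(\bar t_i^{\,2}+\tau_h^2)+b^2\bar t_i^{\,2}.$$

In general, by Carathéodory's theorem, only laws $\nu$ with at most five atoms are needed in (9).

## 4 Minimising the maximum prediction error

Consider the convex program

$$\mathcal V_N(\boldsymbol\theta,\kappa)=\inf\Big\{\mathcal L_N(\mathbf p,\mathbf b;\boldsymbol\theta,\kappa):\ 0<p_i\le1,\ \sum_ip_i=n,\ \mathbf Z^T\mathbf b=\mathbf 0\Big\}. \tag{10}$$

The next lemma gives a bounded, nearly optimal solution. It also supplies the moments and the directions $\phi_i$ from which we build least favourable models.

**Lemma 2** *Fix $\kappa\ge\tau_h^2$ and $0<\rho<\lambda/4$, and let $N$ be large. Then $\mathcal V_N$ is bounded away from zero and infinity on $\Theta$. For each $\boldsymbol\theta\in\Theta$ there are a feasible pair $(\mathbf p,\mathbf b)$, points $\mu_i\in K_i$ and $\mathbf a\in R^d$ such that*

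$$\min_ip_i\ge\rho,\qquad \max_i|b_i|+\|\mathbf a\|\le C_\rho,\qquad\mathcal L_N(\mathbf p,\mathbf b;\boldsymbol\theta,\kappa)\le\mathcal V_N+C\rho.$$

*The functions $\phi_i=(p_i^{-1}-1)y_i-b_iu/p_i$ satisfy*

$$\mathrm{COV}_{\mu_i}(\phi_i,u)=\mathbf z_i^T\mathbf a+(\kappa-v_{\mu_i})b_i \tag{11}$$

*and, for every $\mathbf q\in[0,1]^N$ with $\sum_iq_i=n$,*

$$\sum_i\big\{(1-q_i)\mathrm{VAR}_{\mu_i}(y_i+\phi_i)-\mathrm{VAR}_{\mu_i}\phi_i-(\kappa-v_{\mu_i})b_i^2\big\}\ge N(\mathcal V_N-C\rho). \tag{12}$$

*Neither $C$ nor $C_\rho$ depends on $N$ or $\boldsymbol\theta$, and $C$ does not depend on $\rho$.*

The solution depends on $\boldsymbol\theta$, which we estimate from a pilot sample. The following strategy has tuning constants $\rho$, $\zeta$ and $M$.

1. Cover $\Theta$ by finitely many open balls of radius $\zeta$ with centres $\boldsymbol\theta_j\in\Theta$. Take a continuous partition of unity $\{\varphi_j\}$ on $\Theta$ subordinate to this cover.
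2. For each $j$, obtain $(\mathbf p^j,\mathbf b^j)$ from Lemma 2 at $(\boldsymbol\theta_j,\bar\kappa)$. Multiply $\mathbf p^j$ by $1-N^{-1/3}$, and then obtain $\mathbf c^j$ from Lemma 1.
3. Draw a Poisson sample $s_0$ with all probabilities equal to $N^{-1/2}$. Let $\tilde{\boldsymbol\theta}$ be the projection onto $\Theta$ of $N^{1/2}(\mathbf Z^T\mathbf Z)^{-1}\sum_{i\in s_0}\mathbf z_i\delta_i$.
4. Choose $j$ with probability $\varphi_j(\tilde{\boldsymbol\theta})$. Draw a fresh Poisson sample $s_j$ from the whole population with probabilities $\mathbf p^j$. With $[x]_M$ denoting $x$ clipped to $[-M,M]$, predict
$$\hat T_j=\sum_ic_i^j+\sum_{i\in s_j}\frac{Y_i-c_i^j}{p_i^j}-N^{1/2}\Big[N^{-1/2}\sum_{i\in s_j}\frac{b_i^j\delta_i}{p_i^j}\Big]_M. \tag{13}$$
5. If either draw would take the number of observed units above $n$, abandon it and predict zero. In all cases, add arbitrary units to make the sample size exactly $n$.

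To state the main result, put

$$\tau_1=\min\Big\{\tau_f,\Big(\frac2{\pi-2}\Big)^{1/2}\tau_h\Big\},\qquad\underline\kappa=\tau_h^2+\tau_1^2+\frac{(\tau_f-\tau_1)^2}{\pi^2}. \tag{14}$$

**Theorem 3** (i) *There are sequences $\rho,\zeta\to0$ and $M\to\infty$ for which the strategy above satisfies, uniformly in $\boldsymbol\theta\in\Theta$,*

$$\mathcal R_N(\boldsymbol\theta)\le\bar{\mathcal R}_N(\boldsymbol\theta)\le\mathcal V_N(\boldsymbol\theta,\bar\kappa)+o(1).$$

(ii) *Let $N^{1/2}r_N\to\infty$. Uniformly over $\boldsymbol\theta_0\in\Theta$ and all strategies of size $n$,*

$$\sup_{\|\boldsymbol\theta-\boldsymbol\theta_0\|\le r_N}\mathcal R_N(\boldsymbol\theta)\ge\mathcal V_N(\boldsymbol\theta_0,\underline\kappa)-o(1),$$

$$\sup_{\|\boldsymbol\theta-\boldsymbol\theta_0\|\le r_N}\bar{\mathcal R}_N(\boldsymbol\theta)\ge\mathcal V_N(\boldsymbol\theta_0,\bar\kappa)-o(1).$$

(iii) *If $\tau_f^2\le2\tau_h^2/(\pi-2)$, then*

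$$\inf_{\text{strategies}}\ \sup_{\boldsymbol\theta\in\Theta}\mathcal R_N(\boldsymbol\theta)=\sup_{\boldsymbol\theta\in\Theta}\mathcal V_N(\boldsymbol\theta,\tau_f^2+\tau_h^2)+o(1). \tag{15}$$

*For every $\tau_f$, equation (15) holds with $\bar{\mathcal R}_N$ in place of $\mathcal R_N$, and the strategy in* (i) *is within a factor $1+\pi^2+o(1)$ of minimax for $\mathcal R_N$.*

*Remark* When the bounds match, a single strategy is locally minimax at every $\boldsymbol\theta_0$, and further stages of sampling give no first-order gain. The condition in (iii) includes the case $\tau_f=\tau_h$. For $\mathcal R_N$ with larger $\tau_f$, we have only the two bounds and do not determine the exact constant.

The threshold comes from the next lemma. It splits a random departure into a bounded mean and a correlated remainder by conditioning on a sign. The number $2/\pi$ enters as the squared correlation between a normal variable and its sign.

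For $k\ge2$, let $G_k$ have density proportional to $\cos^k\{x(k-1)^{1/2}/k\}$ on $|x|\le\pi k/\{2(k-1)^{1/2}\}$. Its Fisher information for location is one, and $|G_2|\le\pi$. As $k\to\infty$ the density converges to the standard normal density, and it is bounded by a constant times $e^{-x^2/4}$.

**Lemma 3** *Fix $\zeta\in(0,1)$ and $\tau_1\ge0$ with $\tau_1^2\le2\tau_h^2/(\pi-2)$, and put $\kappa_1=\tau_h^2+\tau_1^2$. Let $\mathbf b$ have bounded entries, let $\mathbf V=\mathrm{diag}(v_i)$ with $0\le v_i\le(1-\zeta)\tau_h^2$, and let*

$$\mathbf w=(\kappa_1\mathbf I-\mathbf V)\mathbf b,\qquad J=\mathbf b^T\mathbf w+\kappa_1\zeta N+o(N).$$

*Let $\mathbf X=\mathbf X^0+J^{-1/2}G\mathbf w$, where $G$ is distributed as $G_k$ with $k=k_N\to\infty$. Given $G$, suppose that the $X_i^0$ are independent with mean zero and satisfy, uniformly in $i$ and $G$,*

$$\mathrm{VAR}\,X_i^0=v_i+o(1),\qquad\mathrm Ee^{4\alpha|X_i^0|}=B_i+o(1),\qquad\mathrm Ee^{5\alpha|X_i^0|}=O(1),$$

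*with $B_i$ nonrandom. For large $N$ one can generate a random sign from $(G,\mathbf X^0)$ and independent randomisation so that, conditionally on either value of the sign,*

$$\|\mathrm E\mathbf X\|\le\tau_1,\quad\max_i|\mathrm EX_i|=o(1),\quad\mathrm{COV}\,\mathbf X\le\tau_h^2\mathbf I,\quad\mathrm Ee^{4\alpha|X_i^0|}=B_i+o(1).$$

## 5 A lognormal population

Suppose that the $Y_i$ are independent and that the design does not depend on them. The bound of Godambe and Joshi (1965) states that every design-unbiased estimator then has

$$\mathrm E(\hat T-T)^2\ge\sum_i(p_i^{-1}-1)\mathrm{VAR}\,Y_i,$$

where the $p_i$ are the inclusion probabilities. Applying this with independent finite mixtures of states shows that every such strategy has $\mathcal R_N(\boldsymbol\theta)\ge\mathcal L_N(\mathbf p,\mathbf 0;\boldsymbol\theta,\bar\kappa)$. The design-unbiased benchmark is therefore (10) with the extra constraint $\mathbf b=\mathbf 0$.

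This constraint can be costly. Take $\gamma=\exp$, normal errors, $z_i=1$, $\theta=0$ and $n=\lambda N$ with $\lambda<1/2$. Let $\bar t_i=\sigma$ on one half of the population and $\bar t_i=\sigma^2$ on the other.

The inclusion probabilities on the first half average at most $2\lambda$, and $\mathrm{VAR}\,e^{\sigma\varepsilon}\ge\sigma^2$. By Jensen's inequality, every design-unbiased strategy as above has

$$\mathcal R_N(0)\ge\Big(\frac1{2\lambda}-1\Big)\frac{\sigma^2}2.$$

Now take $p_i=\lambda$, with $b_i=1$ on the first half and $b_i=-1$ on the second. In states with $\eta=0$, both halves have $\mathrm E(y_i-1-b_iu)^2=O(\sigma^4)$ as $\sigma\to0$. For fixed $B$, bounded fourth moments make the effect of $\eta$ vanish as $\tau_h\to0$. Hence, if $\tau_f=\tau_h$ is small enough relative to $\sigma$,

$$\mathcal V_N(0,\bar\kappa)\le\sigma^2/2+O(\sigma^4).$$

In the limit of small $\sigma$, the strategy of Theorem 3 gains a factor of at least $1/(2\lambda)-1$. This is nine for a five per cent sample, and is unbounded as $\lambda\to0$. In the same population, Theorem 1 shows that every purposive strategy is worse than ours by a factor of order at least $N$.

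## Appendix: Derivations

Constants $C$ depend only on the fixed quantities in (2a)–(2d) and (C1)–(C4), and on $\kappa$. Constants $C_\rho$ may also depend on $\rho$. The symbols $o$ and $O$ refer to $N\to\infty$ with tuning constants fixed. They are uniform over units, parameters in $\Theta$, models and strategies.

By (2d) and (C2)–(C4), the variables $Y_i$, $\delta_i$ and $\sup_{|x|\le A}|\gamma'(\delta_i+x)|$ have uniformly bounded fourth moments, for each fixed $A$. Adding a bounded constant $x$ to $\delta_i$ therefore changes the first and second moments of $(Y_i,\delta_i)$ by at most $C|x|$. We call this the *shift bound*. We write $t_0>0$ for a lower bound on the $\bar t_i$.

*Proof of Theorem 1* Take two models with $\mathbf f=\boldsymbol\eta=\mathbf 0$, error law $F$, and the same $t_i$ for $i\in s$. For $i\notin s$, choose $t_i$ to maximise $\mathrm EY_i$ in one model and to minimise it in the other. We may assume that both mean squared errors are finite. Since $\hat T-\sum_{i\in s}Y_i$ has the same law in both models, the two biases differ by $\sum_{i\notin s}\Delta_i$. This gives (4).

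In the strictly convex or concave case, $|\int\gamma(m+t_0x)dF-\gamma(m)|$ is positive by Jensen's inequality and continuous in $m$. By compactness, the $\Delta_i$ are bounded away from zero. □

*Proof of Lemma 1* The bracketed expression in (9) is affine in the moment vector, so its supremum is a maximum over $K_i$. As a function of $c$ it is a convex quadratic, minimised at a mean of modulus at most $C(1+|b|)$. Restrict $c$ to this range and exchange minimum and maximum by the minimax theorem. The result is (7).

For fixed $\mu$, the function $S(b)=\mathrm{VAR}_\mu(y_i-bu)$ is a nonnegative quadratic, so $S(b)/p$ is jointly convex in $(p,b)$. The remaining term $-S(b)+(t_\mu^2+\kappa)b^2$ is a quadratic with leading coefficient $\kappa-v_\mu\ge0$. Maximising over $\mu$ preserves convexity. □

*Proof of Theorem 2* Given the population, the summands in the first term of (6) are independent with mean zero. Since $\mathbf Z^T\mathbf b=\mathbf 0$,

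$$\mathrm E(\hat T-T)^2=\sum_i(p_i^{-1}-1)\mathrm E(Y_i-c_i-b_i\delta_i)^2+\sum_ib_i^2t_i^2+(\mathbf b^T\mathbf f)^2+\mathbf b^T\mathbf H\mathbf b. \tag{16}$$

By the shift bound, setting $\mathbf f=\mathbf 0$ in the first sum changes it by $O(N^{1/2}\|\mathbf f\|)$. The first two sums are then at most $\sum_i\psi_i(p_i,b_i)$, by (9). The last two terms are at most $(\|\mathbf f\|^2+\tau_h^2)\|\mathbf b\|^2$. Averaging over a mixture gives the upper bound for $\bar{\mathcal R}_N$.

For the reverse inequality, choose states $(t_i,F_i,\nu_i)$ within $1/N$ of the suprema in (9) at $c=c_i$. Let $\boldsymbol\eta^0$ have independent coordinates with laws $\nu_i$ and variances $v_i$. Put

$$\mathbf D=\mathrm{diag}(\tau_h^2-v_i),\qquad\mathbf w=\mathbf D\mathbf b\,(\mathbf b^T\mathbf D\mathbf b+N^{1/2})^{-1/2}.$$

Then $\mathbf w\mathbf w^T\le\mathbf D$, $\max_i|w_i|=O(N^{-1/4})$ and $(\mathbf b^T\mathbf w)^2\ge\mathbf b^T\mathbf D\mathbf b-N^{1/2}$.

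With probability $1-\vartheta$ let $\boldsymbol\eta=\boldsymbol\eta^0\pm\mathbf w$, using a single independent fair sign. Otherwise let $\boldsymbol\eta=\mathbf 0$. Condition (2c) holds, and since $B>1$, some $\vartheta=O(N^{-1/4})$ ensures (2d). Take $\mathbf f=\tau_f\mathbf b/\|\mathbf b\|$, or $\mathbf f=\mathbf 0$ if $\mathbf b=\mathbf 0$.

For this member of $\mathcal P_N(\boldsymbol\theta)$, the first two sums in (16) total $\sum_i\psi_i+O(N^{3/4})$. The last two terms total $\bar\kappa\|\mathbf b\|^2+O(N^{3/4})$. □

*Proof of Lemma 2* The choice $p_i=n/N$, $\mathbf b=\mathbf 0$ gives $\mathcal V_N\le C$. For the lower bound, fix $F\in\mathcal E$ and use the state with $t=t_0$ and $\eta=0$. This gives $\psi_i(p,b)\ge(1-p)\mathrm{VAR}(y_i)/2$. The last variance is bounded away from zero, by strict monotonicity and compactness. Hence so is $\mathcal V_N$.

Write $S_i=\mathrm{VAR}_{\mu_i}(y_i-b_iu)$ and

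$$\Phi(\mathbf p,\mathbf b;\boldsymbol\mu)=\sum_i\{(p_i^{-1}-1)S_i+(\kappa+t_{\mu_i}^2)b_i^2\},$$

so that $N\mathcal L_N=\max_{\boldsymbol\mu}\Phi$. Whenever $\mathcal L_N\le C$ we have $\|\mathbf b\|^2\le CN$. Since $S_i\le C(1+b_i^2)$, it follows that, for all $\boldsymbol\mu$,

$$\sum_iS_i/p_i\le CN. \tag{17}$$

Let $\vartheta=\rho N/n\le1/2$. The map $\mathbf p\mapsto(1-\vartheta)\mathbf p+\rho\mathbf 1$ preserves feasibility and makes every coordinate at least $\rho$. By (17), the extra constraint $p_i\ge\rho$ therefore raises the value of (10) by at most $C\rho$.

The function $\Phi$ is continuous, convex in $(\mathbf p,\mathbf b)$ and concave in $\boldsymbol\mu$, and it is at least $\kappa\|\mathbf b\|^2$. Apply the minimax theorem to the constrained problem, with $\mathbf b$ in a ball so large that its boundary is not reached. Let $(\mathbf p,\mathbf b;\boldsymbol\mu)$ be the resulting saddle point. Direct calculation gives

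$$\tfrac12\,\partial\Phi/\partial b_i=(\kappa-v_{\mu_i})b_i-\mathrm{COV}_{\mu_i}(\phi_i,u).$$

The Lagrange condition for $\mathbf Z^T\mathbf b=\mathbf 0$ is therefore (11). Equivalently,

$$W_ib_i=(p_i^{-1}-1)\mathrm{COV}_{\mu_i}(y_i,u)-\mathbf z_i^T\mathbf a,\qquad W_i=p_i^{-1}\mathrm{VAR}_{\mu_i}u+\kappa-v_{\mu_i}\in[\kappa,C_\rho].$$

Substituting in $\mathbf Z^T\mathbf b=\mathbf 0$ shows that $\mathbf a$ is a weighted least squares coefficient, with weights $1/W_i$ and responses bounded by $C_\rho$. By (C2), $\|\mathbf a\|\le C_\rho$, and then $|b_i|\le C_\rho$.

To prove (12), note that $y_i+\phi_i=(y_i-b_iu)/p_i$ and $\phi_i+b_iu=(p_i^{-1}-1)(y_i-b_iu)$. Thus $\mathrm{VAR}_{\mu_i}(y_i+\phi_i)=S_i/p_i^2$ and

$$\mathrm{VAR}_{\mu_i}\phi_i=(p_i^{-1}-1)^2S_i-2b_i\mathrm{COV}_{\mu_i}(\phi_i,u)-b_i^2(t_{\mu_i}^2+v_{\mu_i}).$$

By (11) and $\mathbf Z^T\mathbf b=\mathbf 0$, the left side of (12) at $\mathbf q=\mathbf p$ equals $\Phi$, which is at least $N\mathcal V_N$. For general $\mathbf q$, use first-order optimality of $\mathbf p$ in the direction of $(1-\vartheta)\mathbf q+\rho\mathbf 1$. Together with (17), this gives

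$$\sum_iq_iS_i/p_i^2\le(1-\vartheta)^{-1}\sum_iS_i/p_i\le\sum_iS_i/p_i+C\rho N,$$

and (12) follows. □

*Proof of Lemma 3* Put

$$\beta^2=\|\mathbf b\|^2+\zeta N,\qquad W=(\mathbf b^T\mathbf X^0+J^{1/2}G)/(\kappa_1^{1/2}\beta).$$

We first compare with the Gaussian case. Vector and matrix remainders are measured in the Euclidean and spectral norms.

Fix a real $x$ and let $\mathbf r=x\mathbf b/(\kappa_1^{1/2}\beta)$, so that $\|\mathbf r\|=O(1)$ and $\max_j|r_j|=O(N^{-1/2})$. Conditionally on $G$, Taylor expansion gives

$$\Psi_j=\mathrm Ee^{\mathrm ir_jX_j^0}=1-\tfrac12r_j^2\{v_j+o(1)\},$$

$$A_j=\mathrm E(X_j^0e^{\mathrm ir_jX_j^0})/\Psi_j=\mathrm ir_j\{v_j+o(1)\},$$

$$A_j'=\mathrm E\{(X_j^0)^2e^{\mathrm ir_jX_j^0}\}/\Psi_j=v_j+o(1).$$

Let $\Psi=\prod_j\Psi_j=\exp(-\mathbf r^T\mathbf V\mathbf r/2)+o(1)$. The conditional expectations of $e^{\mathrm i\mathbf r^T\mathbf X^0}$ times $1$, $\mathbf X^0$ and $\mathbf X^0\mathbf X^{0T}$ are, respectively,

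$$\Psi,\qquad\Psi\mathbf A,\qquad\Psi\{\mathbf A\mathbf A^T+\mathrm{diag}(A_j'-A_j^2)\}.$$

These differ by $o(1)$ from their values for $\mathbf X^0\sim N(\mathbf 0,\mathbf V)$. Now integrate over $G$, using $J^{-1/2}\|\mathbf w\|=O(1)$ and the dominated convergence of its density. The expectations of $e^{\mathrm ixW}$ times $1$, $\mathbf X$ and $\mathbf X\mathbf X^T$ differ by $o(1)$ from their values when $\mathbf X^0\sim N(\mathbf 0,\mathbf V)$ and $G\sim N(0,1)$ are independent. In that case

$$\mathrm{VAR}\,W\to1,\qquad\mathrm{COV}(\mathbf X,W)=\kappa_1^{1/2}\mathbf b/\beta.$$

The same factorisation gives $\mathrm E(e^{\mathrm ixW}e^{4\alpha|X_j^0|})=B_j\mathrm Ee^{\mathrm ixW}+o(1)$.

Let $\chi$ be a finite linear combination of sine functions with $|\chi|\le1$. Put $\varrho=\mathrm E\{G_\infty\chi(G_\infty)\}$, where $G_\infty$ is standard normal. Every $\varrho\in[0,(2/\pi)^{1/2})$ is obtainable, by scaling a Fejér mean of an odd square wave of long period. The Gaussian comparison and symmetry give

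$$\mathrm E\chi(W)\mathbf X=\varrho\kappa_1^{1/2}\mathbf b/\beta+o(1),$$

while $\mathrm E\chi(W)$, $\mathrm E\chi(W)\mathbf X\mathbf X^T$ and $\mathrm E\chi(W)e^{4\alpha|X_j^0|}$ are all $o(1)$.

Choose the sign $\pm$ with probabilities $\{1\pm\chi(W)\}/2$. Conditionally on it, $\mathrm Ee^{4\alpha|X_j^0|}=B_j+o(1)$ and

$$\mathrm E\mathbf X=\pm\varrho\kappa_1^{1/2}\frac{\mathbf b}\beta+o(1),\qquad\mathrm{COV}\,\mathbf X=\mathbf V+\frac{\mathbf w\mathbf w^T}J-\varrho^2\kappa_1\frac{\mathbf b\mathbf b^T}{\beta^2}+o(1). \tag{18}$$

Let $\mathbf D=\tau_h^2\mathbf I-\mathbf V\ge\zeta\tau_h^2\mathbf I$, so that $\mathbf w=\mathbf D\mathbf b+\tau_1^2\mathbf b$. Since $\mathbf b^T\mathbf D\mathbf b=O(N)$, there is a fixed $c_0\in(0,1)$ such that, for large $N$,

$$J=\mathbf b^T\mathbf D\mathbf b+\tau_h^2\zeta N+\tau_1^2\beta^2+o(N)\ge\frac{\mathbf b^T\mathbf D\mathbf b}{1-c_0}+\tau_1^2\beta^2.$$

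The Cauchy–Schwarz inequality then gives $\mathbf w\mathbf w^T/J\le(1-c_0)\mathbf D+\tau_1^2\mathbf b\mathbf b^T/\beta^2$. The covariance in (18) is consequently at most

$$\{(1-c_0\zeta)\tau_h^2+o(1)\}\mathbf I+(\tau_1^2-\varrho^2\kappa_1)\mathbf b\mathbf b^T/\beta^2.$$

If $\tau_1>0$, choose $\varrho$ with $0<\tau_1^2-\varrho^2\kappa_1\le c_0\zeta\tau_h^2/2$. This is possible because $\tau_1^2/\kappa_1\le2/\pi$, and all the conclusions follow. If $\tau_1=0$, take $\chi=0$, in which case $\mathrm E\mathbf X=\mathbf 0$ exactly. □

*Proof of Theorem 3*(i) Evaluate the pair from Lemma 2 at a second parameter value and use the shift bound. This gives

$$|\mathcal V_N(\boldsymbol\theta,\kappa)-\mathcal V_N(\boldsymbol\theta',\kappa)|\le C\rho+C_\rho\|\boldsymbol\theta-\boldsymbol\theta'\|. \tag{19}$$

Fix $\rho$, $\zeta$ and $M\ge1$. We may imagine that all the $s_j$ are drawn in advance. For a given $j$, drop the superscripts and put

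$$U=N^{-1/2}\sum_i(I_i/p_i-1)(Y_i-c_i),\quad U'=N^{-1/2}\sum_i(I_i/p_i-1)b_i\delta_i,\quad U''=N^{-1/2}\mathbf b^T\boldsymbol\delta.$$

Given the population, $U$ and $U'$ are sums of independent centred terms. Hence $\mathrm E(U^4+U'^4)\le C_\rho$. Also $\mathrm EU''^2\le C_\rho$, as in (16). The scaled error

$$e_j=N^{-1/2}(\hat T_j-T)=U-[U'+U'']_M$$

thus has fourth moment $O(1)$.

Write $[U'+U'']_M=U'+[U'']_M+R$. Then $|R|\le|U'|\,1\{|U'|+|U''|>M\}$, so $\mathrm ER^2\le C_\rho/M$ by the Cauchy–Schwarz and Chebyshev inequalities. Since $U-U'$ has conditional mean zero,

$$\mathrm Ee_j^2\le\mathrm E(U-U')^2+\mathrm EU''^2+C_\rho M^{-1/2}.$$

The first two terms make up the scaled mean squared error of (5). If $\varphi_j(\boldsymbol\theta)>0$ then $\|\boldsymbol\theta-\boldsymbol\theta_j\|\le\zeta$. Theorem 2, Lemma 2, the shift bound and (19) then give

$$\mathrm Ee_j^2\le\mathcal V_N(\boldsymbol\theta,\bar\kappa)+C\rho+C_\rho(\zeta+M^{-1/2})+o(1). \tag{20}$$

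Given the population, the pilot estimate before projection has mean $(\mathbf Z^T\mathbf Z)^{-1}\mathbf Z^T\boldsymbol\delta$. This mean has mean squared error $O(N^{-1})$ about $\boldsymbol\theta$, and the expected conditional variance is $O(N^{-1/2})$. Therefore $\varphi_j(\tilde{\boldsymbol\theta})-\varphi_j(\boldsymbol\theta)\to0$ in mean square, uniformly. The fourth moment bound gives

$$\mathrm E\sum_j\varphi_j(\tilde{\boldsymbol\theta})e_j^2=\sum_j\varphi_j(\boldsymbol\theta)\mathrm Ee_j^2+o(1).$$

The mean of $|s_0|+|s_j|$ is $n-nN^{-1/3}+N^{1/2}$. By Hoeffding's inequality, the probability of abandoning a draw is smaller than any power of $1/N$. As $\mathrm ET^4=O(N^4)$, this event contributes $o(1)$.

The right side of (20) therefore bounds $\bar{\mathcal R}_N(\boldsymbol\theta)$. Choose $\rho$ small, and then $\zeta$ small and $M$ large. A diagonal argument gives the required sequences. □

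*Proof of Theorem 3*(ii) For the first bound, take $\tau_1$ from (14) and $\kappa_2=(\tau_f-\tau_1)^2/\pi^2$. For the second, take instead $\tau_1=0$ and $\kappa_2=\tau_f^2$. In both cases let $\kappa_1=\tau_h^2+\tau_1^2$ and $\kappa=\kappa_1+\kappa_2$. Fix $\rho$, apply Lemma 2 at $(\boldsymbol\theta_0,\kappa)$, and let $\zeta>0$ be small. We construct a prior, bound its Bayes risk, and then check that it is essentially a mixture of permitted models.

*Step 1: base laws.* Choose a finite mixture of states whose moment vector is within $\zeta$ of $\mu_i$. In each state replace $\eta$ by $\eta1\{|\eta|\le L\}$, and scale down its positive or negative part to restore mean zero. This does not increase $|\eta|$, and moves $\eta$ by at most $2\tau_h^2/L$ in $L^1$. By (C3) and the fourth moment bounds, some $L=L(\zeta)$ makes the change in the moment vector at most $\zeta$.

Let $\nu^0$ be the point mass at zero and $\nu^\pm$ the uniform law on $\{-\tau_h,\tau_h\}$. Replace each $\nu$ by $(1-2\zeta)\nu+\zeta\nu^0+\zeta\nu^\pm$. Let $Q_i^0$ be the law of $u$ under the resulting mixture.

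Give that mixture weight $1-\zeta$, and give weight $\zeta$ to one further state $\omega_*$, with $t=0$ and

$$\nu_*=(1-2\zeta)\nu^0+\zeta\nu^\pm+\zeta Q_i^0.$$

Call the final mixing distribution $\Lambda_i$. Its moment vector is within $C\zeta$ of $\mu_i$. The law of $u$ is now $Q_i=(1-\zeta)Q_i^0+\zeta\nu_*$, which satisfies $\zeta Q_i\le\nu_*$.

For small $\zeta$, every state of $\Lambda_i$ satisfies

$$\nu\ge\zeta\nu^\pm,\quad v\le(1-\zeta)\tau_h^2,\quad\int e^{4\alpha|x|}d\nu\le B-\zeta(B-1),\quad\int e^{5\alpha|x|}d\nu=O(1). \tag{21}$$

For $\omega_*$, this holds because the variance is at most $C\zeta$, the first integral is at most $1+C\zeta$, and the second is bounded by the truncation and (C4).

*Step 2: scores.* The signed measure $\dot\nu(dx)=x\,\nu^\pm(dx)/\tau_h^2$ has mass zero and first moment one. For a function $m$ on the states, let $\Gamma_i[m]$ be the density with respect to $Q_i$ of

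$$\sum_\omega\Lambda_i(\omega)\,m(\omega)\,\{(\text{law of }t\varepsilon\text{ in state }\omega)*\dot\nu\}.$$

By (21) this density exists and is bounded by $\max|m|/(\zeta\tau_h)$. Its $L^1(Q_i)$ norm is at most $\max|m|/\tau_h$. Hence

$$\int\Gamma_i[m]\,dQ_i=0,\qquad\int u\,\Gamma_i[m]\,dQ_i=\mathrm E_{\Lambda_i}m,\qquad\int\Gamma_i[1]^2dQ_i\le C/\zeta.$$

Let $\phi_i^\circ$ be $\phi_i$ clipped at $\pm1/\zeta$ and then centred under $Q_i$. The fourth moment bound gives $\mathrm{VAR}_{Q_i}(\phi_i^\circ-\phi_i)\le C_\rho\zeta^2$. Define

$$m_i(\omega)=\mathbf z_i^T\mathbf a+(\kappa-v_\omega)b_i,\qquad\tilde\phi_i=\phi_i^\circ+\Big(\mathrm E_{\Lambda_i}m_i-\int u\phi_i^\circ\,dQ_i\Big)\Gamma_i[1].$$

By (11), the coefficient in parentheses has modulus at most $C_\rho\zeta$. Therefore

$$\mathrm{VAR}_{Q_i}(\tilde\phi_i-\phi_i)\le C_\rho\zeta. \tag{22}$$

The function $\phi_i^\perp=\tilde\phi_i-\Gamma_i[m_i]$ is bounded, and is orthogonal to $1$ and $u$ in $L^2(Q_i)$.

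*Step 3: the prior.* Put $\bar v_i=\mathrm E_{\Lambda_i}v_\omega$ and

$$J_0=\zeta N,\qquad J_1=\sum_i(\kappa_1-\bar v_i)b_i^2+\kappa_1\zeta N,\qquad J_2=\kappa_2\|\mathbf b\|^2+\zeta N.$$

Let $k=\lceil\log N\rceil$. Take $\mathbf h=(h_0,h_1,h_2)$ with independent coordinates such that $J_0^{1/2}h_0\sim G_2$ and $J_1^{1/2}h_1\sim G_k$. Let $J_2^{1/2}h_2\sim G_2$ for the first bound, and $J_2^{1/2}h_2\sim G_k$ for the second. On its support, $\|\mathbf h\|=o(1)$.

Independently draw states $\omega_i\sim\Lambda_i$. Given $\mathbf h$ and the states, draw independent errors $\varepsilon_i$ from the laws specified by the states, and independent variables $\xi_i$ with laws

$$\nu_{\omega_i}+\big\{h_0\mathbf z_i^T\mathbf a+h_1(\kappa_1-v_{\omega_i})b_i+h_2\kappa_2b_i\big\}\dot\nu+1\{\omega_i=\omega_*\}\,h_0\zeta^{-1}\phi_i^\perp Q_i. \tag{23}$$

This measure has total mass one and density $1+o(1)$ with respect to $\nu_{\omega_i}$, so it is a probability law for large $N$. Its mean is the coefficient of $\dot\nu$.

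Set $u_i=t_{\omega_i}\varepsilon_i+\xi_i$ and $\delta_i=\mathbf z_i^T\boldsymbol\theta_0+u_i$. Given $\mathbf h$ alone, the $u_i$ are independent, with densities $1+\mathbf h^T\boldsymbol\sigma_i(u)$ with respect to $Q_i$. The three components of $\boldsymbol\sigma_i$ are bounded, and their sum is $\Gamma_i[m_i]+\phi_i^\perp=\tilde\phi_i$.

*Step 4: the Bayes risk.* Clip $\hat T$ to $[-N^2,N^2]$. In the models used below this increases the mean squared error by at most $4\mathrm E(T^21\{|T|>N^2\})=O(1)$, which is negligible after division by $N$. Let $q_i=P(i\in s)$ under the prior, so that $\sum_iq_i=n$.

Whether a given ordered sample is drawn depends only on the randomisation and on the responses of the units in it. The likelihood of the data relative to $\mathbf h=\mathbf 0$ is therefore $\prod_{i\in s}\{1+\mathbf h^T\boldsymbol\sigma_i(u_i)\}$. Given $\mathbf h$ and the data, the unobserved $u_i$ remain independent with their original laws. With $T_{\mathbf h}=\sum_{i\in s}Y_i+\sum_{i\notin s}\mathrm E(Y_i\mid\mathbf h)$, it follows that

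$$\mathrm E(\hat T-T)^2=\sum_i(1-q_i)\mathrm{VAR}_{Q_i}y_i+\mathrm E(\hat T-T_{\mathbf h})^2+o(N).$$

Let $\partial=\sum_l\partial/\partial h_l$, let $\Pi$ be the density of $\mathbf h$, and put

$$S=\sum_{i\in s}\frac{\tilde\phi_i(u_i)}{1+\mathbf h^T\boldsymbol\sigma_i(u_i)}+\partial\log\Pi(\mathbf h).$$

Given $\mathbf h$, the terms of the sum are martingale differences in their order of selection. Hence

$$\mathrm ES^2=\sum_iq_i\mathrm{VAR}_{Q_i}\tilde\phi_i+J_0+J_1+J_2+o(N).$$

Since $\Pi$ vanishes on the boundary of its support, integration by parts gives

$$\mathrm E\{(\hat T-T_{\mathbf h})S\}=\mathrm E\,\partial T_{\mathbf h}=\sum_i(1-q_i)\mathrm{COV}_{Q_i}(y_i,\tilde\phi_i).$$

Now use $(\hat T-T_{\mathbf h})^2\ge2(\hat T-T_{\mathbf h})S-S^2$ to obtain

$$\mathrm E(\hat T-T)^2\ge\sum_i\big\{(1-q_i)\mathrm{VAR}_{Q_i}(y_i+\tilde\phi_i)-\mathrm{VAR}_{Q_i}\tilde\phi_i-(\kappa-\bar v_i)b_i^2\big\}-C\zeta N-o(N).$$

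By Step 1, (22) and (12),

$$N^{-1}\mathrm E(\hat T-T)^2\ge\mathcal V_N(\boldsymbol\theta_0,\kappa)-C\rho-C_\rho\zeta^{1/2}-o(1). \tag{24}$$

*Step 5: membership of the neighbourhood.* Call the vector of states *typical* if $|\sum_i(v_{\omega_i}-\bar v_i)b_i^2|\le N^{2/3}$. By Hoeffding's inequality, the complementary event has probability smaller than any power of $1/N$. Since $\mathrm E(\hat T-T)^4=O(N^8)$, it contributes $o(1)$ to (24).

Condition on $h_0$, $h_2$ and a typical vector of states. By (23),

$$\boldsymbol\xi=h_0\mathbf Z\mathbf a+h_2\kappa_2\mathbf b+\mathbf X,\qquad\mathbf X=\mathbf X^0+h_1\mathbf w,$$

where $w_i=(\kappa_1-v_{\omega_i})b_i$ and the $X_i^0$ are independent and centred given $h_1$. By (21) and (23), Lemma 3 applies uniformly, with $J=J_1$ and $B_i\le B-\zeta(B-1)$.

Condition also on the sign from that lemma, and put $\boldsymbol\eta=\mathbf X-\mathrm E\mathbf X$. This vector is independent of the $\varepsilon_i$ and satisfies (2c). Since $\max_i|\eta_i-X_i^0|=o(1)$, it also satisfies (2d) for large $N$. Condition (2b) holds by construction.

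For the first bound, $|G_2|\le\pi$ gives

$$\|h_2\kappa_2\mathbf b+\mathrm E\mathbf X\|\le\pi\kappa_2^{1/2}+\tau_1=\tau_f.$$

Let $\mathbf f$ be the projection of this vector onto the orthogonal complement of the columns of $\mathbf Z$. Absorb the remainder, together with $h_0\mathbf Z\mathbf a$, into the regression term. By (C2), the conditional law belongs to $\mathcal P_N(\boldsymbol\theta)$ for some $\boldsymbol\theta=\boldsymbol\theta_0+O(N^{-1/2})$.

For the second bound, $\mathrm E\mathbf X=\mathbf 0$, so $\boldsymbol\theta=\boldsymbol\theta_0+h_0\mathbf a$ and $\mathbf f=h_2\kappa_2\mathbf b$. For large $N$ we have $\max_i|f_i|\le\tau_f$. On averaging over $h_2$,

$$\mathrm E\|\mathbf f\|^2=\tau_f^2\,\frac{\kappa_2\|\mathbf b\|^2}{J_2}\,\mathrm EG_k^2\le\tau_f^2,$$

because the fraction is bounded away from one and $\mathrm EG_k^2\to1$. Given $h_0$ and typical states, the law thus belongs to $\bar{\mathcal P}_N(\boldsymbol\theta)$.

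In both cases $\|\boldsymbol\theta-\boldsymbol\theta_0\|\le r_N$ for large $N$, so the relevant supremum is at least the right side of (24). Let $N\to\infty$, then $\zeta\to0$, and finally $\rho\to0$. □

*Proof of Theorem 3*(iii) Take $r_N=N^{-1/4}$. By (C2), each point of $\Theta$ is within $O(r_N)$ of the centre of a ball of radius $r_N$ contained in $\Theta$. Parts (i) and (ii) and (19) therefore place the minimax value for $\mathcal R_N$ between $\sup_\Theta\mathcal V_N(\cdot,\underline\kappa)-o(1)$ and $\sup_\Theta\mathcal V_N(\cdot,\bar\kappa)+o(1)$. They also show that the minimax value for $\bar{\mathcal R}_N$ is $\sup_\Theta\mathcal V_N(\cdot,\bar\kappa)+o(1)$.

If $\tau_f^2\le2\tau_h^2/(\pi-2)$, then $\underline\kappa=\bar\kappa$, which proves (15). In general, the triangle and Cauchy–Schwarz inequalities give

$$\bar\kappa^{1/2}\le(\tau_h^2+\tau_1^2)^{1/2}+(\tau_f-\tau_1)\le(1+\pi^2)^{1/2}\underline\kappa^{1/2}.$$

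Since $\psi_i\ge0$, it follows that $\mathcal V_N(\boldsymbol\theta,\bar\kappa)\le(1+\pi^2)\mathcal V_N(\boldsymbol\theta,\underline\kappa)$. These values are bounded away from zero by Lemma 2, which gives the last assertion. □
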